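# Identification versus Second-Order Acceleration: Sharp Rates for Thresholded Subspace Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCN-PG method of Xia and Tao alternates proximal-gradient steps with cubic Newton steps on the coordinates that exceed a threshold. We study how fast such methods can be on $\ell_1$-regularized problems, near a unique minimizer with Kurdyka–Łojasiewicz (KL) exponent $\theta$. For each $\theta\in[3/4,1)$ we construct a problem of fixed dimension with a Lipschitz Hessian. On it, every monotone, vanishing threshold rule that identifies the support of scalar Lasso problems yields only the proximal-gradient rate, even with unshifted Newton steps. Semialgebraic losses behave differently. For $\theta\in(2/3,1)$, unshifted proximal cubic steps, and a threshold proportional to the $\gamma$-th power of the proximal-gradient step, we determine the worst-case convergence exponent. Acceleration is guaranteed exactly when $\gamma>(1-\theta)/\theta$, and identification exactly when $\gamma<(1-\theta)/\theta$. In the latter range, for losses with a Lipschitz Hessian, we lower the local complexity of SCN-PG from $\mathcal O(\varepsilon^{-3/2})$ to $\mathcal O(\varepsilon^{-3(2\theta-1)/(4\theta)})$. This bound is attained for $\theta\ge3/4$.

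**Keywords** Composite optimization · Subspace cubic Newton · Identification · KL exponent · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x)=h(x)+\|x\|_1\tag{1}$$
under the following assumptions.

**Assumption 1.** The loss $h$ is $C^2$ with an $L$-Lipschitz gradient. The function $F$ is coercive and has a unique minimizer $\bar x$, where it has KL exponent $\theta=1-1/p$ for some $p>3$.

**Assumption 2.** The Hessian of $h$ is $M$-Lipschitz.

Two rates serve as benchmarks. Near $\bar x$, the proximal-gradient (PG) method reduces the objective gap as $k^{-p/(p-2)}$ [3]. Full-space cubic Newton steps reduce it as $k^{-2p/(p-3)}$; see [4, 5] and Remark 1. For $p=4$ these rates are $k^{-2}$ and $k^{-8}$.

The SCN-PG method [1] follows each PG step with a cubic Newton step on the coordinates of magnitude at least $\varepsilon_k$, using a Hessian shifted by $\eta I$. The threshold $\varepsilon_k$ is proportional to the $\gamma$-th power of the latest step lengths. If $\gamma<(1-\theta)/\theta=1/(p-1)$, the selected set eventually equals $\operatorname{supp}\bar x$, with no nondegeneracy condition [1, Theorem 5]. After an initial phase of $\widehat K$ iterations, restricted second-order stationarity is reached within $\mathcal O(\varepsilon^{-3/2})$ further iterations [1, Theorem 7]. The rate proved for the iterates, however, is that of PG [1, Theorem 4].

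### 1.1 Related works

Identification by comparing coordinates with a function of a residual goes back to Facchinei, Fischer and Kanzow [6]. Bareilles, Iutzeler and Malick [7] obtain superlinear convergence by alternating PG and manifold Newton steps under nondegeneracy. Xia, Tao and Yin [2] extend SCN-PG to inexact steps and add a logarithmic threshold for unknown $\theta$.

Cartis, Gould and Toint [8] show that the global exponent $3/2$ of cubic regularization is sharp. Oracle lower bounds are given in [9] under Łojasiewicz-type inequalities and in [10] for constrained problems with higher-order smoothness. Our lower bounds concern a different regime: the tail of one convergent run, in fixed dimension, after the support has been identified.

We borrow two classical ideas. Lemma 4 adapts the Bochnak–Łojasiewicz inequality [15], in the coordinatewise form known from singularity theory [16]. Section 6.1 builds on Whitney's function that is nonconstant on an arc of critical points [11], which Hajłasz [12] derived from Assouad's embedding.

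### 1.2 Motivation and contributions

The threshold both estimates the support and decides which coordinates the Newton step may move. This leads to the question:

> ***Can one threshold guarantee both finite identification and a rate better than that of proximal gradient?***

The answer is negative. Under Assumptions 1 and 2, and for runs started near $\bar x$, we prove the following.

- The range $\gamma<1/(p-1)$ for identification cannot be enlarged (Theorem 1).
- For semialgebraic $h$, with unshifted proximal cubic steps and a threshold based on the PG step alone, the gap is $\mathcal O(k^{-\kappa})$, where
$$\kappa=\operatorname{median}\Big\{\frac p{p-2},\ \frac{1+\gamma}{1-\gamma},\ \frac{2p}{p-3}\Big\}.\tag{2}$$
For rational parameters this exponent is attained, in one intermediate range by a loss for which we claim only Assumption 1 (Theorem 2).
- Without semialgebraicity and for $p\ge4$, no monotone vanishing threshold that identifies on scalar Lasso problems improves the PG rate (Theorem 3 and Corollary 1). This covers all powers $\gamma<1$, logarithmic thresholds, and every fixed shift $\eta\ge0$.
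- For $\gamma<1/(p-1)$, the local complexity exponent $3/2$ can be replaced by $\frac{3(p-2)}{4(p-1)}<\frac34$, with no initial phase. For $p\ge4$ no further improvement is possible (Theorem 4).

**Organization.** Sections 2 and 3 collect the tools and describe the framework. Section 4 treats identification, and Section 5 treats semialgebraic losses. Section 6 contains the main construction, which Section 7 applies to local complexity. Section 8 concludes.

## 2 Preliminary

Write $\bar{\mathcal S}=\operatorname{supp}\bar x$, $\Delta(x)=F(x)-F(\bar x)$ and $\mathrm{KKT}(x)=\operatorname{dist}(0,\partial F(x))$. The quantity $\mathrm{KKT}_{\mathcal S}$ is defined in the same way using only the coordinates in $\mathcal S$. The symbols $\lesssim$ and $\asymp$ hide positive constants. KL exponent $\theta$ at a point $\hat x$ means that $\mathrm{KKT}(x)\gtrsim(F(x)-F(\hat x))_+^\theta$ near $\hat x$.

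Under Assumption 1, the sublevel sets of $\Delta$ shrink to $\bar x$. The next two lemmas are standard.

**Lemma 1.** *Under Assumption 1, $\|x-\bar x\|\lesssim\Delta(x)^{1/p}$ near $\bar x$.*

*Proof.* Fix a small $e>0$ and let $u$ minimize $\Delta(u)^{1/p}+e\|u-x\|$. Then $\Delta(u)\le\Delta(x)$, so $u$ is near $\bar x$. If $u\ne\bar x$, optimality gives $\mathrm{KKT}(u)\le ep\Delta(u)^\theta$, contradicting the KL inequality. Hence $u=\bar x$ and $e\|x-\bar x\|\le\Delta(x)^{1/p}$. ∎

**Lemma 2.** *Let $b>1$, and let $e_k\ge0$ be nonincreasing with $e_0>0$ small.*

*(i) If $e_{k-1}-e_{k+1}\gtrsim e_{k+1}^b$, then $e_k\lesssim k^{-1/(b-1)}$.*

*(ii) If $e_{k-1}-e_k\lesssim e_{k-1}^b$, then $e_k\gtrsim k^{-1/(b-1)}$.*

*Proof.* In (i), at most $\mathcal O(s^{1-b})$ terms lie in $[s,2s]$; sum over dyadic $s$. In (ii), the increments of $e_k^{1-b}$ are bounded. ∎

We also use two published results.

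**Proposition 1** (Assouad [13]). *There are an integer $N$, a constant $C_E$ and a map $E:[0,1]\to\mathbb R^N$ with $E(0)=0$ and*
$$|s-s'|^{1/3}\le\|E(s)-E(s')\|\le C_E|s-s'|^{1/3}.$$

**Proposition 2** (Whitney extension [14, Chapter VI]). *Assign a polynomial $T_w$ of degree at most two to each point $w$ of a compact subset of $\mathbb R^m$. Suppose that $\|D^i(T_w-T_{w'})(w)\|\le C\|w-w'\|^{3-i}$ for $i=0,1,2$ and all $w,w'$. Then some $C^2$ function on $\mathbb R^m$ with Lipschitz Hessian has these Taylor polynomials.*

## 3 A Framework of Thresholded Subspace Newton Methods

**Algorithm 1.** Choose $y^0$, $0<\alpha<1/L$, $\eta\ge0$ and $0<\underline\sigma\le\bar\sigma$. Under Assumption 2 we require $\underline\sigma>M$. Set $\ell_0=0$. For $k=1,2,\dots$:

1. Set $x^k=\operatorname{Prox}_{\alpha\|\cdot\|_1}(y^{k-1}-\alpha\nabla h(y^{k-1}))$ and $r_k=\|x^k-y^{k-1}\|$.
2. Set $\mathcal S^k=\{i:|x_i^k|\ge\varepsilon_k\}$.
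3. Choose $\sigma_k\in[\underline\sigma,\bar\sigma]$. On the vectors supported in $\mathcal S^k$, find a stationary point $d^k$ of
$$m_k(d)=\langle\nabla h(x^k),d\rangle+\tfrac12\langle(\nabla^2h(x^k)+\eta I)d,d\rangle+\tfrac{\sigma_k}6\|d\|^3+\|x^k+d\|_1-\|x^k\|_1$$
with $m_k(d^k)\le0$. Set $y^k=x^k+d^k$ and $\ell_k=\|d^k\|$.

A run stops if it reaches $\bar x$. A *threshold rule* has the form
$$\varepsilon_k=\psi(r_k+\tau\ell_{k-1}),\qquad\tau\ge0,\tag{3}$$
where $\psi$ is positive and nondecreasing on $(0,\infty)$ and $\psi(0+)=0$. The rule of [1] is $\psi(s)=Cs^\gamma$ with $\tau=1$.

The PG step satisfies the usual estimates
$$F(y^{k-1})-F(x^k)\ge\tfrac12(\alpha^{-1}-L)r_k^2,\qquad\mathrm{KKT}(x^k)\le(\alpha^{-1}+L)r_k.\tag{4}$$
Under Assumption 2, Taylor's formula gives
$$F(x^k)-F(y^k)\ge\tfrac\eta2\ell_k^2+c_*\ell_k^3,\qquad\mathrm{KKT}_{\mathcal S^k}(y^k)\le\eta\ell_k+C_*\ell_k^2,\tag{5}$$
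with $c_*=(\underline\sigma-M)/6$ and $C_*=(\bar\sigma+M)/2$.

Let $g^k=\nabla_{\mathcal S^k}F(x^k)$ and $H^k=\nabla^2_{\mathcal S^k}F(x^k)$. Linearizing the $\ell_1$ term of $m_k$ gives a smooth model $\hat m_k\le m_k$. Every $d$ with $\hat m_k(d)\le0$ satisfies
$$\|d\|\le\sqrt{6\|g^k\|/\underline\sigma}+3[-\lambda_{\min}(H^k)]_+/\underline\sigma.\tag{6}$$

**Relation to SCN-PG.** SCN-PG minimizes $\hat m_k$ globally. It then backtracks until the decrease is at least $\frac\eta4\ell_k^2+\frac c6\ell_k^3$. We run it with $\sigma_k\in[\underline\sigma,\bar\sigma]$ and $\underline\sigma\ge M+c$, and we also allow $\eta=0$. If its direction changes no sign, that direction minimizes $m_k$ too, and (5) shows that the unit step is accepted. The iteration is then an iteration of Algorithm 1.

**Lemma 3.** *Under Assumptions 1 and 2, if $\Delta(y^0)$ is small, then $\Delta(y^k)\lesssim k^{-p/(p-2)}$, uniformly in $\eta$ and in the thresholds.*

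*Proof.* By (4), (5) and the KL inequality, $\Delta(y^{k-1})-\Delta(y^k)\gtrsim r_k^2\gtrsim\Delta(y^k)^{2\theta}$. Apply Lemma 2(i). ∎

**Remark 1.** If $\mathcal S^k$ contains every coordinate and $\eta=0$, then (5) gives a decrease $\gtrsim\Delta(y^k)^{3\theta/2}$. This yields the cubic Newton rate $k^{-2p/(p-3)}$.

**Example 1.** For $2<q\le p$ and small $\delta>0$, define $\phi_q$ by $\phi_q(0)=\phi_q'(0)=0$ and $\phi_q''(x)=q(q-1)\min\{|x|,\delta\}^{q-2}$. Thus $\phi_q(x)=|x|^q$ near zero. For $b>0$, let
$$F_{q,b}(x)=b\phi_q(x)-x+|x|,\qquad\widehat F(x)=\phi_p(x-1)-x+|x|.$$
Both satisfy Assumption 1, and both are semialgebraic for rational exponents. As $\delta\to0$ we have $L\to0$, and also $M\to0$ if the exponent exceeds $3$. We start slightly to the right of the minimizer.

On $\widehat F$, put $e_k=|y^k-1|$. By (6), $e_{k-1}-e_k\lesssim e_{k-1}^{(p-1)/2}$, so every run has $\Delta(y^k)\gtrsim k^{-2p/(p-3)}$. If $\eta>0$, then also $\ell_k\le2|g^k|/\eta$. This gives $\Delta(y^k)\gtrsim k^{-p/(p-2)}$, with a constant depending on $\eta$. A fixed positive shift therefore already rules out acceleration, and the real question concerns $\eta=0$.

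## 4 The Limits of Finite Identification

**Theorem 1.** *Use (3) with $\psi(s)=Cs^\gamma$. The following statements hold for Algorithm 1 and for SCN-PG.*

*(i) Suppose Assumptions 1 and 2 hold and $\gamma<1/(p-1)$. If $\Delta(y^0)$ is below a bound independent of $\eta$, then $\mathcal S^k=\bar{\mathcal S}$ for all $k\ge1$, and no Newton direction changes a sign.*

*(ii) If $\gamma\ge1/(p-1)$, there is a scalar problem satisfying both assumptions on which $\mathcal S^k\ne\bar{\mathcal S}$ infinitely often, from starting points arbitrarily near $\bar x$.*

*Proof.* (i) By descent, $r_k$, $\ell_{k-1}$ and $\varepsilon_k$ are uniformly small. Lemma 1, the KL inequality and (4) give $\|x^k-\bar x\|\lesssim r_k^{1/(p-1)}$. Hence $\|x^k-\bar x\|<\varepsilon_k$ and $\mathcal S^k=\bar{\mathcal S}$. At $\bar x$ the restricted gradient vanishes and the restricted Hessian is positive semidefinite. So (6) makes the direction too short to change a sign.

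(ii) Take $F_{p,b}$ with $C(\alpha bp)^\gamma\le1/2$. By (6), the iterates stay positive, and $x^k\ge y^{k-1}/2$. If $\mathcal S^{k-1}=\emptyset$, then $\ell_{k-1}=0$ and
$$\varepsilon_k=C(\alpha bp)^\gamma(y^{k-1})^{\gamma(p-1)}\le x^k.$$
Thus $\mathcal S^k\ne\emptyset=\bar{\mathcal S}$. ∎

Identification restricts the threshold even on the simplest problems.

**Proposition 3.** *Suppose that for every $b\in(0,1/\alpha)$, rule (3) gives $\mathcal S^k=\bar{\mathcal S}$ eventually on the Lasso problem $\frac b2(x-1/b)^2+|x|$, from some positive starting point. Then $\psi(s)/s\to\infty$ as $s\downarrow0$.*

*Proof.* For $x\ge0$ the objective is $bx^2/2$ plus a constant, and $\bar{\mathcal S}=\emptyset$. A Newton step solves $bx+(b+\eta)d+\sigma_k|d|d/2=0$, so the iterates stay positive.

Put $q=1-\alpha b$. Eventually only PG steps occur, and then
$$r_{k+1}=qr_k,\qquad\psi(r_k)>x^k=\frac q{1-q}r_k.$$
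Monotonicity gives $\psi(s)\ge q^2s/(1-q)$ for all small $s$. Let $q\uparrow1$. ∎

## 5 Convergence Analysis for Semialgebraic Losses

For $y_i\ne0$, write $\partial_iF(y)=\partial_ih(y)+\operatorname{sign}y_i$.

**Lemma 4.** *If Assumption 1 holds and $h$ is semialgebraic, then near $\bar x$,*
$$\Delta(y)\lesssim\Sigma(y):=\sum_{i\in\operatorname{supp}y}|y_i-\bar x_i|\,|\partial_iF(y)|.$$

*Proof.* Suppose not. For some fixed sign pattern of $y$, the semialgebraic set $\{(y,e):\Sigma(y)<e\Delta(y)\}$ then has $(\bar x,0)$ in its closure. The curve selection lemma [17, Proposition 8.1.13] gives an analytic arc $(y(s),e(s))$ that starts at $(\bar x,0)$ and lies in this set for small $s>0$.

Analyticity gives $s|y_i'(s)|\lesssim|y_i(s)-\bar x_i|$. Hence
$$s\Big|\frac d{ds}\Delta(y(s))\Big|\lesssim e(s)\Delta(y(s)).$$
Since $e(s)\to0$ and $\Delta(y(s))>0$, integration yields $\Delta(y(s))\gtrsim\sqrt s$. This contradicts the local Lipschitz continuity of $F$. ∎

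**Theorem 2.** *Let $\eta=0$ and $\varepsilon_k=Cr_k^\gamma$ with $0<\gamma<1$. Define $\kappa$ by (2).*

*(i) Suppose Assumption 1 holds and $h$ is semialgebraic. Suppose also that the steps of Algorithm 1 satisfy (5) with some positive constants, as they do under Assumption 2. If $\Delta(y^0)$ is small, then $\Delta(y^k)\lesssim k^{-\kappa}$.*

*(ii) For rational $p$ and $\gamma$, some scalar problem satisfying these hypotheses has $\Delta(y^k)\gtrsim k^{-\kappa}$. It satisfies Assumption 2 with $M<\underline\sigma$ unless $\frac12\le\gamma<\frac{p+3}{3p-3}$, a range that is empty for $p\ge9$.*

*Proof.* (i) Put $y=y^k$ and $\delta_k=F(y^{k-1})-F(y^{k+1})$. By (4) and (5),
$$r_k^2+r_{k+1}^2+\ell_k^3\lesssim\delta_k.$$
By Lemma 1 and (5), the indices in $\mathcal S^k$ contribute $\lesssim\Delta(y)^{1/p}\delta_k^{2/3}$ to $\Sigma(y)$.

Every other index in $\operatorname{supp}y$ has $|y_i|<\varepsilon_k$, and therefore $\bar x_i=0$. Split these indices into two groups.

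- If $\alpha y_i\partial_iF(y)\le y_i^2$, then $x_i^{k+1}=y_i-\alpha\partial_iF(y)$. Such an index contributes at most $\varepsilon_kr_{k+1}/\alpha\lesssim\delta_k^{(1+\gamma)/2}$.
- Let $I$ contain the remaining indices. Setting them to zero lowers the PG model at $y$ by
$$\sum_{i\in I}\Big(y_i\partial_iF(y)-\frac{y_i^2}{2\alpha}\Big)\ge\frac12\sum_{i\in I}|y_i\partial_iF(y)|.$$
That model majorizes $F$ and is minimized by $x^{k+1}$. So $I$ contributes at most $2\delta_k$.

Lemma 4 now gives
$$\Delta(y)\lesssim\Delta(y)^{1/p}\delta_k^{2/3}+\delta_k^{(1+\gamma)/2}.$$
We also have $\delta_k\gtrsim\Delta(y)^{2\theta}$, as in Lemma 3. Therefore $\delta_k\gtrsim\Delta(y)^b$, where
$$b=\min\Big\{2\theta,\ \max\Big\{\frac{3\theta}2,\frac2{1+\gamma}\Big\}\Big\}=1+\frac1\kappa.$$
Apply Lemma 2(i).

(ii) If $\gamma\ge\frac{p+3}{3p-3}$, then $\kappa=2p/(p-3)$, and $\widehat F$ is the required problem. Otherwise take $F_{q,b}$ with $q=\min\{p,1+1/\gamma\}$ and $C(\alpha bq)^\gamma\ge1$. Then
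$$\varepsilon_k\ge(y^{k-1})^{\gamma(q-1)}\ge y^{k-1}>x^k.$$
No Newton step occurs, so (5) holds trivially. Lemma 2(ii) gives $\Delta(y^k)\gtrsim k^{-q/(q-2)}=k^{-\kappa}$. Finally, $q>3$ when $\gamma<1/2$. ∎

**Remark 2.** We have $\kappa>p/(p-2)$ exactly when $\gamma>1/(p-1)$. Thus the guarantee of acceleration begins where that of identification ends. The examples in (ii) also work for $\tau>0$.

On semialgebraic problems, two thresholds remove the conflict. Use an exponent $\gamma\ge\frac{p+3}{3p-3}$ to select the Newton coordinates, and an exponent below $1/(p-1)$ only to report the support. The proof of Theorem 1(i) applies to the reported set.

## 6 A Problem on Which Identifying Thresholds Never Accelerate

The setting of [1] does not require semialgebraicity. Without it, the acceleration in Theorem 2 can vanish completely.

**Theorem 3.** *Fix $p\ge4$, $\alpha>0$ and $0<\underline\sigma\le\bar\sigma$. Let $N$ be the absolute constant of Proposition 1. There is a loss on $\mathbb R^{N+6}$ satisfying Assumptions 1 and 2, with $L$ and $M$ as small as desired, such that $F$ has KL exponent $\theta$ at every point.*

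*There are also a constant $C_0$ and starting points $y^0(t_0)$, tending to $\bar x$ as $t_0\to\infty$, with the following property. Let $t_0$ be large, and run Algorithm 1 or SCN-PG with any thresholds satisfying $C_0r_k\le\varepsilon_k\le1/2$. For all $k\ge1$ such that*
$$\eta\le(t_0+k)^{-\frac{2(p-1)}{3(p-2)}},\tag{7}$$
*we have $\mathcal S^k=\bar{\mathcal S}$, the Newton step is a unit step, and*
$$\Delta(y^k)\asymp(t_0+k)^{-\frac p{p-2}},\quad\|y^k-\bar x\|\asymp(t_0+k)^{-\frac1{p-2}},\quad\|\nabla_{\bar{\mathcal S}}F(y^k)\|\asymp(t_0+k)^{-\frac{4(p-1)}{3(p-2)}}.$$

**Corollary 1.** *Let $p\ge4$ and $\eta\ge0$, and let rule (3) satisfy the hypothesis of Proposition 3. Then its worst-case local rate under Assumptions 1 and 2 is exactly the PG rate $k^{-p/(p-2)}$.*

*Proof.* Lemma 3 gives the upper bound. For $\eta>0$, use Example 1. For $\eta=0$, all steps are uniformly short when $t_0$ is large. Proposition 3 and $\psi(0+)=0$ then give $C_0r_k\le\varepsilon_k\le1/2$, so Theorem 3 applies. ∎

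We first describe the construction informally. Let $\rho$ be the slope that the KL inequality demands. The supported coordinates $w$ lie in a long winding valley of slope only $\rho^{4/3}$. There a cubic step gains about $\rho^2$, the same order as a PG step.

An off-support coordinate $z_0$ supplies the missing slope. Left alone, it would grow past the threshold. Two further coordinates $z_1,z_2$ react to the motion of $w$ and repeatedly push $z_0$ back to zero. They do not do so at equilibrium, which preserves the KL inequality.

### 6.1 The valley

Set $j=(p-1)/3\ge1$. For large $t$, define
$$v=t^{-1/(p-2)},\qquad f=v^p,\qquad\rho=v^{p-1},\qquad R=v^{2j}.$$
Then
$$f'=-\tfrac p{p-2}R^3,\qquad R^3=\rho^2,\qquad v^jR=\rho,\qquad R=o(f^{1/3}),\qquad f^{1/3}=o(v).$$
These scales change by a factor $1+o(1)$ over intervals of bounded length.

Let $\omega$ be the convolution of $t\mapsto E(f(t))$ with a fixed, sufficiently narrow mollifier. By Proposition 1,
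$$\|\omega(t)-E(f(t))\|\le R(t)/8.$$
The derivatives of $\omega$, $v$ and $R$ of orders one to three are $\mathcal O(R)$.

For $\xi=(\xi_0,\xi_1,\xi_2)\in\mathbb R\times\mathbb R^N\times\mathbb R$, define
$$W(t,\xi)=\big(v+R\xi_0,\ \omega+R\xi_1,\ R(1+\xi_2)\cos t,\ R(1+\xi_2)\sin t\big)\in\mathbb R^{N+3}.$$
Let $\mathcal T=\{W(t,\xi):t\ge t_*,\ \|\xi\|\le1/8\}$ for a large $t_*$. Consider two points $w,w'$ of this tube with parameters $t'\ge t+1$. Since $f(t)-f(t')\ge R(t)^3$, their second blocks give
$$\|w-w'\|\ge\tfrac12(f(t)-f(t'))^{1/3}\ge\tfrac12R(t).\tag{8}$$

For a small constant $c_1$, we can invert $W$ on the ball of radius $c_1R$ about any point of $\mathcal T$. Here $t$ is a branch of the polar angle of the last two coordinates, and $\xi$ is then explicit. The $i$-th derivatives of this chart are $\mathcal O(R^{-i})$ for $1\le i\le3$. By (8), every tube point in the ball has its parameter within distance $1$ of that of the center. So the chart returns its actual parameters, and $W$ is injective.

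**Lemma 5.** *For every $K\ge1$ there is a $C^2$ function $U$ on $\mathbb R^{N+3}$ with Lipschitz Hessian such that, on $\mathcal T$,*
$$U(W(t,\xi))=f(t)+KR(t)^3\|\xi\|^2$$
*and*
$$\|D^iU\|\le C(K)R^{3-i}\quad(i=1,2),\qquad\|\nabla U\|\ge c_0R^2(1+K\|\xi\|).\tag{9}$$
*The constant $c_0>0$ does not depend on $K$.*

*Proof.* Define $U$ by this formula in each chart. The chain rule gives the upper bounds, also for $i=3$. The lower bound follows from $\partial_tU\le-R^3$, $\nabla_\xi U=2KR^3\xi$ and $\|DW\|\lesssim R$.

We check the hypothesis of Proposition 2 for $w,w'\in\mathcal T$ with $t\le t'$. If $\|w-w'\|<c_1R(t)$, it follows from Taylor's formula in one chart. Otherwise $R(t')\le R(t)\lesssim\|w-w'\|$. Moreover $|U(w)-U(w')|\lesssim\|w-w'\|^3$, by (8) if $t'\ge t+1$ and by $|f'|\le2R^3$ if not. Each term of each Taylor remainder then has the required size. The closure of $\mathcal T$ adds only the origin, to which we assign the zero polynomial. ∎

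### 6.2 The objective function

Fix three smooth functions on $\mathbb R$:

- $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-2,2]$, vanishes outside $(-3,3)$, and has $|\chi'|\le2$.
- $X$ has compact support, equals the identity near zero, and has $|X|\le1/100$.
- $\varphi\ge1/2$ is even, equals $1$ on $[0,1]$, and is nonincreasing on $[0,3]$. It has $\varphi'\le-1/10$ on $[2,3]$ and equals $|s|^p$ for $|s|\ge4$.

Write $w=(w_0,\tilde w)$ with $w_0\in\mathbb R$. Let $\nu=\|w\|$, and let $u$ be the last coordinate of $w$. Choose $C_1$ such that $\|\tilde w\|\le C_1\nu^{p/3}$ on $\mathcal T$. Near the origin, put
$$B(w)=\chi\Big(\frac{\|\tilde w\|}{C_1\nu^{p/3}}\Big)\,\nu^pX\big(\nu^{-p}U(w)-1\big)\quad\text{if }w_0>0,$$
and $B(w)=0$ otherwise. The support of $B$ lies in $\mathcal H=\{w_0\ge0,\ \|\tilde w\|\le3C_1\nu^{p/3}\}$. On the tube we have $\nu\sim v$ and $U\sim f$. Hence $\nu^p+B=U$ there for large $t$.

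Let $0<\mu\le1/100$ and $1\le A\le1/\mu$. For $z=(z_0,z_1,z_2)$, set
$$\zeta=z_1+z_2,\qquad P=\mu A(\nu^2+\zeta^2)^{j/2}u,\qquad V=\zeta-P,$$
$$G=\nu^p\varphi(z_0/\nu)-\mu\chi(z_0/\nu)z_0\nu^{p-1},$$
with $G=|z_0|^p$ when $w=0$. The local objective is
$$\Psi(w,z)=G+\chi(z_0/\nu)B(w)+\tfrac12V^2+z_1(z_0+\mu\nu^{p-1}).\tag{10}$$

**Lemma 6.** *The following statements hold on a ball about the origin whose radius does not depend on $\mu$ or $A$.*

*(i) $\Psi$ is $C^2$ with Lipschitz Hessian, with bounds independent of $\mu$ and $A$.*

*(ii) For $z\ge0$, $\Psi\gtrsim\|(w,z)\|^p$, uniformly in $\mu$ and $A$.*

*(iii) For $z\ge0$, $\Psi\lesssim\Gamma^{p/(p-1)}$. Here $\Gamma$ is the distance from $-\nabla\Psi$ to the normal cone of $\{z\ge0\}$.*

*Proof.* (i) A point of $\mathcal H\setminus\{0\}$ lies within $\mathcal O(\nu^{p/3})$ of $W(t,0)$, where $v(t)=w_0$. Lemma 5 therefore gives $\|D^iU\|\lesssim\nu^{p-ip/3}$ on $\mathcal H$ for $0\le i\le3$, with third derivatives understood almost everywhere. By the chain and product rules, $\chi(z_0/\nu)B$ obeys the same bounds.

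Each of $G$, $\zeta P$, $P^2$ and $\nu^{p-1}$ is positively homogeneous of degree at least three, and is smooth away from the origin of its own variables. So each has a Lipschitz Hessian on the ball. The function $\Psi$ is built from these functions and polynomials.

(ii) Put $\hat\nu=\|(w,z_0)\|$. The sum of the first two terms of (10) is $\asymp\hat\nu^p$, as is $G$ alone. The other terms are nonnegative, and $\zeta\le|V|+\nu$. This proves (ii).

(iii) Shrink the ball so that $\|\nabla P\|\le1/2$. We may assume $\Gamma\le1$. We have
$$\partial_{z_2}\Psi=(1-\partial_\zeta P)V,\qquad\partial_{z_1}\Psi-\partial_{z_2}\Psi=z_0+\mu\nu^{p-1}.\tag{11}$$
Each $\partial_{z_i}\Psi$ is at least $-\Gamma$, and it is at most $\Gamma$ if $z_i>0$.

*Case (a): $z_1>0$.* By (11), $z_0+\mu\nu^{p-1}\le2\Gamma$ and $|V|\le2\Gamma$. Hence $\hat\nu$ and $z_1\le|V|+\nu$ are $\lesssim\Gamma^{1/(p-1)}$. Every term of (10) has the required bound.

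In the remaining cases $z_1=0$. By (11), either $|V|\le2\Gamma$ or $\zeta=0$.

*Case (b): $w\in\mathcal H$ and $z_0\le3\nu$.* If $\nu>0$, put $s=z_0/\nu$. Then
$$\partial_{z_0}\Psi=\nu^{p-1}\big[\varphi'(s)-\mu\chi(s)+\chi'(s)(\nu^{-p}B-\mu s)\big]\le-\mu\nu^{p-1}.$$
Indeed, the bracket is at most $-\mu$ on $[0,2]$, and at most $-0.1+0.02+0.06$ on $[2,3]$. Thus $\hat\nu^{p-1}\lesssim\Gamma$, which also holds if $\nu=0$. If $\zeta=0$, then $V^2\lesssim\nu^{2j+2p/3}\le\nu^p$. In either alternative, $\Psi\lesssim\hat\nu^p+\Gamma^2$.

*Case (c): all other points.* The term containing $B$ vanishes near the point. Euler's identity gives
$$pG-V\langle\nabla_wP,w\rangle\le\Gamma\hat\nu.$$
If $|V|\le2\Gamma$, this yields $pG\le2\Gamma\hat\nu$. If $\zeta=0$, it reads $pG+(j+1)V^2\le\Gamma\hat\nu$. Both alternatives give $\hat\nu^{p-1}\lesssim\Gamma$ and $\Psi\lesssim\Gamma\hat\nu+\Gamma^2$. ∎

We now extend $\Psi$ to the whole space. Let the ball of Lemma 6 have radius $2\delta_0<1$. By (ii), choose $s_0>0$ such that $\Psi\ge2s_0$ when $z\ge0$ and $\delta_0\le\|(w,z)\|\le2\delta_0$. Let $\Theta$ be smooth, equal to the identity below $s_0/2$, equal to $s_0$ above $2s_0$, and with $\Theta'>0$ below $2s_0$. With $\vartheta(s)=s_+^3/(1+s^2)$, put
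$$\widetilde\Psi=s_0+\chi(2\|\cdot\|/\delta_0)\,(\Theta(\Psi)-s_0)+\vartheta(\|\cdot\|-1).$$
This function equals $\Psi$ near the origin. Its derivatives of orders one to three are bounded independently of $\mu$ and $A$. Define
$$\bar x=(1,\dots,1,0,0,0),\qquad h(x)=\lambda\widetilde\Psi(x-\bar x)-\sum_ix_i.$$
Take $\lambda>0$ so small that $\lambda\|\nabla\widetilde\Psi\|\le1$, $L<1/\alpha$, $M\le\underline\sigma/2$ and $a:=\alpha\lambda\le1/4$.

On the nonnegative orthant, $F(x)=\lambda\widetilde\Psi(x-\bar x)$, and a PG step is a projected gradient step for this function. Near $\bar x$ in the orthant, $\mathrm{KKT}=\lambda\Gamma$. Outside the orthant, $\mathrm{KKT}\ge1$ and $F(x)>F(x_+)$. Hence Assumptions 1 and 2 hold.

Every stationary point other than $\bar x$ has value $\lambda s_0$. Nearby points of the orthant with larger value lie outside the unit ball about $\bar x$, where $\mathrm{KKT}\ge\lambda\vartheta'\gtrsim\vartheta^{2/3}$. So $F$ has KL exponent $\theta$ at every point.

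### 6.3 Proof of Theorem 3

Start at $y^0=\bar x+(W(t_0,0),0)$. The constants are chosen in the order $K,\lambda,T,Z,A,\mu,C_0,t_0$. The symbol $o(1)$ refers to $t_0\to\infty$. We abbreviate $\Psi(x-\bar x)$ to $\Psi(x)$.

We prove by induction that $y^k=\bar x+(W(t_k,\xi^k),z^k)$, where
$$t_0/2\le t_k\le t_0+k,\quad\|\xi^k\|\le\tfrac1{16},\quad z^k\ge0,\quad\zeta^k\le3A\mu\rho(t_k),\quad z_0^k\le Z\mu\rho(t_k).\tag{12}$$
Our choices will satisfy $Z+1\le A$.

On the tube, for large $t$ and $0\le z_i\le4A\mu\rho$, we have $\Psi=U+Q$ with
$$Q=-\mu z_0\nu^{p-1}+\tfrac12V^2+z_1(z_0+\mu\nu^{p-1}).$$
There $|P|\le\frac54A\mu\rho$, $\|\nabla_wP\|\lesssim A\mu v^j$ and $\|\nabla_w^2P\|\lesssim A\mu v^{j-1}$. It follows that $\|D_w^iQ\|\lesssim(A\mu)^2R^{3-i}$ for $i=0,1,2$. Once $A$ is fixed, we take $\mu$ so small that
$$|Q|\le R^3,\qquad\|\nabla_wQ\|\le\tfrac{c_0}2R^2,\qquad\|\nabla_w^2Q\|\le R.\tag{13}$$
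Assume (12) up to index $k-1$.

**Step 1: the PG step and the selected set.** The PG step moves $w$ by $\mathcal O(R^2)=o(R)$. Put $b=\mu\nu^{p-1}\sim\mu\rho$ and $V'=(1-\partial_\zeta P)V$. The other coordinates obey
$$z_0^+=[z_0+a(b-z_1)]_+,\quad z_1^+=[z_1-a(V'+z_0+b)]_+,\quad z_2^+=[z_2-aV']_+.\tag{14}$$
Consequently,
$$\zeta^+\le\zeta+|V|=P\ \text{ if }V\le0,\qquad\zeta^+\le[\zeta-aV/2]_+\ \text{ if }V>0.\tag{15}$$
If $\zeta\le2A\mu\rho$, the same bound holds for $\zeta^+$. Otherwise $V\ge\frac34A\mu\rho$, and $\zeta^+\le(3-3a/8)A\mu\rho$. Both bounds leave room for the factor $1+o(1)$ by which $\rho$ changes. So the bound on $\zeta$ in (12) persists. Also, $z_0$ increases by at most $\mu\rho/2$, so (13) applies throughout this iteration.

By (4) and Lemma 6, $r_k\gtrsim\Delta(x^k)^\theta\gtrsim\rho$. Choose $C_0$ so that $C_0r_k>4A\mu\rho$. The three coordinates $z_i$ are then below the threshold, and all others exceed $1/2$. Hence $\mathcal S^k=\bar{\mathcal S}$.

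**Step 2: the Newton step stays in the valley.** By (6), (9) and (13), the Newton direction has length at most $C(K)\sqrt\lambda\,R$. It changes no sign, so SCN-PG takes a unit step. For small $\lambda$, the whole iteration stays in one chart and changes $(t,\xi)$ by at most $1/100$. In particular, it stays inside the tube.

At the new point,
$$\|\nabla_w\Psi(y^k)\|\ge\tfrac{c_0}2R^2(1+K\|\xi^k\|).\tag{16}$$
Condition (7) gives $\eta\le R$. The second inequality in (5) therefore yields $\ell_k\ge c_2R$, where $c_2>0$ depends on $\lambda$ but not on the later constants. Combining both inequalities in (5) gives
$$\Psi(x^k)-\Psi(y^k)\ge\frac{\underline\sigma}{12\bar\sigma}\,\ell_k\|\nabla_w\Psi(y^k)\|.\tag{17}$$

Recall that $\Psi=f(t)+Q+KR^3\|\xi\|^2$. During the Newton step, $f(t)+Q$ changes by at most $C\ell_kR^2$, with $C$ independent of $K$ and $\lambda$.

Suppose $\|\xi^k\|>1/16$. If $K$ was chosen large, (16) and (17) force $KR^3\|\xi\|^2$ to fall by at least $\ell_kR^2\ge c_2R^3$. The PG step and the variation of $R$ account for only $o(R^3)$. Thus $\|\xi^k\|<\|\xi^{k-1}\|\le1/16$, a contradiction.

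**Step 3: progress along the valley.** Since $\Psi\sim f(t)$, descent gives $t_k\ge t_0/2$. By (16) and (17), every iteration so far has lowered $\Psi$ by at least $c_3R^3$ for a constant $c_3>0$. On the other hand,
$$|\Psi-f(t)|\le(K+1)R^3,\qquad|f'|\le2R^3.$$
So there is an integer $T$, independent of $Z$, $A$ and $\mu$, such that
$$t_{i+T}\ge t_i+7\qquad\text{whenever }i+T\le k.\tag{18}$$
Since $t$ moves by at most $1/100$ per iteration, any $T+1$ consecutive iterates bring $\sin t$ within $1/100$ of both $1$ and $-1$. Among them, one has $P\ge\frac34A\mu\rho$ and another has $P\le-\frac34A\mu\rho$.

**Step 4: the coordinate $z_0$ is reset.** Define
$$J=\lceil16/a\rceil,\qquad Z=(J+1)(T+1),\qquad\Lambda=4(Z+2)/a^2,\qquad A=4\Lambda Z.$$
We consider only the last $Z+2$ iterates, and measure $z$, $P$, $V$ and $b$ in the unit $\mu\rho(t_k)$. In this unit, $z_0$ grows by at most $1/2$ per iteration. The bound $z_0^k\le Z$ is therefore clear for $k\le Z$.

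For $k>Z$, split the indices $k-Z-1,\dots,k-2$ into $J+1$ blocks of length $T+1$. We claim that $V\le-\Lambda$ at one of these indices.

Suppose not. By (15), the increases of $\zeta$ over these indices total at most $\Lambda Z=A/4$. Each of the first $J$ blocks contains an iterate with $P\le-2A/3$. The next step either sets $\zeta$ to zero or lowers it by at least $aA/3$. Since $JaA/3>5A$ and $\zeta$ starts below $4A$, it must vanish no later than the start of the last block. From then on, $\zeta\le A/4$. But the last block contains an iterate with $P\ge2A/3$, where $V\le-5A/12<-\Lambda$. This contradiction proves the claim.

Let $i$ be an index with $V\le-\Lambda$. By (14),
$$az_1^{i+1}\ge a^2(\Lambda/2-Z-2)\ge Z+2.$$
A second application of (14) gives $z_0^{i+2}=0$. Fewer than $Z$ iterations separate $i+2$ from $k$, so $z_0^k\le Z$. This completes the induction.

By (12) and (18), $t_k\asymp t_0+k$. Finally, $\Delta(y^k)\asymp f(t_k)$ and $\|y^k-\bar x\|\asymp v(t_k)$. By (9), (13) and (16), the restricted gradient has norm $\asymp R(t_k)^2$. ∎

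## 7 Sharp Local Complexity

Following [1], call $y$ *restricted $\varepsilon$-stationary* if
$$\|\nabla_{\bar{\mathcal S}}F(y)\|\le\varepsilon,\qquad\nabla^2_{\bar{\mathcal S}}F(y)\succeq-\sqrt\varepsilon\,I.$$
Theorem 7 of [1] chooses the shift according to the accuracy, with $\eta\le\sqrt\varepsilon/3$. The bounds below are uniform over all such shifts.

**Theorem 4.** *Run SCN-PG with $\psi(s)=Cs^\gamma$, $\gamma<1/(p-1)$ and $0\le\eta\le\sqrt\varepsilon/2$, where $0<\varepsilon\le1$. Put*
$$\beta=\frac{3(p-2)}{4(p-1)}=\frac{3(2\theta-1)}{4\theta}.$$

*(i) Suppose Assumptions 1 and 2 hold. From a neighborhood of $\bar x$ independent of $\varepsilon$ and $\eta$, a restricted $\varepsilon$-stationary iterate $y^k$ is reached within $\mathcal O(\varepsilon^{-\beta})$ iterations.*

*(ii) For $p\ge4$, there are a problem satisfying both assumptions and a starting point in that neighborhood, both independent of $\varepsilon$ and $\eta$, for which $\Omega(\varepsilon^{-\beta})$ iterations are needed as $\varepsilon\downarrow0$.*

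*Proof.* (i) By Theorem 1(i), $\mathcal S^k=\bar{\mathcal S}$ and all steps are unit steps. Lemma 3 and (5) give
$$\min_{k<i\le2k}\ell_i^3\lesssim\frac{\Delta(y^k)}k\lesssim k^{-\frac{2(p-1)}{p-2}}.$$
For any fixed $c'>0$, we therefore have $\ell_i\le c'\sqrt\varepsilon$ for some $i=\mathcal O(\varepsilon^{-\beta})$.

A global minimizer of the cubic model satisfies $H^i+(\eta+\sigma_i\ell_i/2)I\succeq0$ [4, Proposition 1]. Together with (5), this gives
$$\|\nabla_{\bar{\mathcal S}}F(y^i)\|\le\eta\ell_i+C_*\ell_i^2,\qquad\nabla^2_{\bar{\mathcal S}}F(y^i)\succeq-\big(\eta+(\bar\sigma/2+M)\ell_i\big)I.$$
A small $c'$ makes $y^i$ restricted $\varepsilon$-stationary.

(ii) Use Theorem 3 with one large $t_0$. Its threshold condition holds because $\gamma<1$. Let $c''>0$ be small. If $t_0+k\le c''\varepsilon^{-\beta}$, then (7) holds, and
$$\|\nabla_{\bar{\mathcal S}}F(y^k)\|\gtrsim(t_0+k)^{-1/\beta}\ge(c'')^{-1/\beta}\varepsilon.$$
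For small $c''$, this norm exceeds $\varepsilon$. ∎

**Remark 3.** We do not claim that our example satisfies the semicontinuity condition in [1, Assumption 3(ii)]. In [1] that condition is used to obtain unit steps. Here unit steps follow directly from the global bound $\underline\sigma\ge M+c$.

## 8 Conclusions

At degenerate minimizers, freezing the coordinates that a threshold declares inactive can cost the whole benefit of the Newton step. For $\theta\ge3/4$, the rate of [1, Theorem 4] is the worst-case rate of every rule (3) that identifies on scalar Lasso problems. For semialgebraic losses, the exponent (2) describes the trade-off, and separate thresholds for computing and for reporting avoid it.

Two questions remain open. The construction in Section 6 does not cover $2/3<\theta<3/4$. For semialgebraic losses with $\eta=0$ and $\gamma>1/(p-1)$, we have not determined the exact exponent when the threshold also includes the previous Newton step.
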